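\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{\upshape}
\spnewtheorem{thm}[defn]{Theorem}{\bfseries}{\upshape}
\spnewtheorem{lem}[defn]{Lemma}{\bfseries}{\upshape}
\spnewtheorem{expl}[defn]{Example}{\bfseries}{\upshape}
\spnewtheorem{cor}[defn]{Corollary}{\bfseries}{\upshape}
\spnewtheorem{rem}[defn]{Remark}{\bfseries}{\upshape}

\newcommand{\BL}{BL$_{\triangle\sim}$}
\newcommand{\sn}{\mathord{\sim}}
\newcommand{\cj}{\mathbin{\&}}
\newcommand{\half}{\overline{1/2}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\pr}[1]{\mathsf{#1}}

\begin{document}
\mainmatter

\title{Universal formulas and the search for a t-norm in extended fuzzy logic BL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal formulas for extended fuzzy logic BL}
\institute{}
\maketitle

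\begin{abstract}
This paper studies what formulas of \BL{} can say about the continuous t-norm that interprets them, when $\sim$ is the negation $1-x$. For each $n$ we construct one formula, written with $\&$, $\sim$ and the constant $1/2$, whose truth function runs through all continuous functions $[0,1]^n\to[0,1]$ as the t-norm varies. Now let the t-norm vary only over those for which a given formula is a tautology. We prove that the classes of functions so obtained are exactly the effectively analytic ($\Sigma^1_1$) classes invariant under the order automorphisms of $[0,1]$ that commute with $1-x$. Consequently, whether a formula is a tautology for some continuous t-norm is a $\Sigma^1_1$-complete problem, even for formulas in two atoms with $\&$ and $\sim$ only, and one such formula defines a class of t-norms whose logic is $\Pi^1_1$-complete. For the full language, the problem remains $\Sigma^1_1$-hard within the isomorphism class of every continuous t-norm other than the minimum.
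\end{abstract}

\section{Introduction}
In classical logic the connectives are fixed, and the only unknowns in a formula are its atoms. In mathematical fuzzy logic the conjunction is an unknown too, and we can ask for one that meets given requirements. The tableau of Ku\l acka \cite{Kulacka} searches for a continuous t-norm and \emph{one} assignment under which finitely many formulas take values in a set $\mathcal{K}\subseteq[0,1]$. In this paper the requirements are imposed on \emph{all} assignments, that is, we search for a t-norm that obeys given laws. We first fix the logic.

Formulas of \BL{} (see \cite{EGHN}, \cite{Flaminio}, \cite{Hajek}) are built from atoms, $\bar0$ and $\bar1$ by $\&,\rightarrow,\wedge,\vee,\triangle,\sim$, with $\leftrightarrow$ defined as usual. A t-norm is a commutative, associative, non-decreasing operation $\star$ on $[0,1]$ with unit $1$. All our t-norms will be continuous. Given $\star$, we read $\&$ as $\star$, the implication as the residuum $x\Rightarrow y=\max\{z:x\star z\leq y\}$, the connectives $\wedge,\vee$ as $\min,\max$, the connective $\triangle$ as the characteristic function of $\{1\}$, and $\sim$ as $1-x$. A formula $\psi(p_1,\dots,p_n)$ then has a truth function $\psi^\star:[0,1]^n\to[0,1]$. We call a formula \emph{plain} if it is built from atoms by $\&$ and $\sim$ alone, and \emph{pointed} if it is built in this way from atoms and a constant $\half$ with value $\frac12$.

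A continuous t-norm $\star$ is a \emph{solution} of $\varphi$ if $\varphi^\star$ is constantly $1$, and $\varphi$ is \emph{solvable} if it has a solution. For formulas of BL, solvability is decidable. Indeed, the algebra of a continuous t-norm either has a first component, and hence a \L ukasiewicz or Product subalgebra, or has an infinite G\"odel subalgebra of idempotents. So only three t-norms need to be tried. We will show that $\sim$ changes the situation completely.

There are three main results. First, one pointed formula in $n$ atoms has \emph{every} continuous function $[0,1]^n\to[0,1]$ as its exact truth function, for a suitable t-norm isomorphic to the \L ukasiewicz one (Theorem \ref{universal}). A t-norm isomorphic to the product will do if $\rightarrow$ is allowed (Corollary \ref{strict}). Second, the classes $\{\psi^\star:\star\text{ is a solution of }\varphi\}$, with $\psi$ pointed, are subject only to the two evident restrictions: they are $\Sigma^1_1$, and they are invariant under the symmetries of $([0,1],\leq,1-x)$ (Theorem \ref{main}). This is an analogue for t-norms of the identification of Diophantine sets with recursively enumerable ones. Third, solvability is $\Sigma^1_1$-complete, already for plain formulas in two atoms (Theorem \ref{complete}). For the full language and a prescribed isomorphism type of the t-norm, it is decidable for the minimum and $\Sigma^1_1$-hard in every other case (Theorem \ref{dichotomy}).

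Particular laws for t-norms and negations have long been studied as functional equations (see \cite{AFS}). The closest general results known to us show that such laws separate algebras. Gehrke, Walker and Walker \cite{GWW} distinguish non-isomorphic strict De Morgan systems by identities, and Hanikov\'a and Savick\'y \cite{HS} determine how far this extends to SBL t-norms with finitely many idempotents; see also \cite{CKMN}, \cite{EG}. These results do not describe what a single law can express, and we know of no earlier undecidability result for solvability. Taylor \cite{Taylor} proved that no algorithm decides whether a finite set of identities has a continuous model on $\mathbb{R}$. There the identities may contain any number of freely interpreted operations, whereas our only unknown is one t-norm.

We borrow the superposition theorems of Kolmogorov \cite{Kolmogorov} and Bary \cite{Bary}, a variant of Schoenberg's space-filling curve \cite{Schoenberg}, and the old device of storing a sequence of functions in the graph of one function (see \cite{JK}). Reaching the analytical hierarchy with free predicates over a weak arithmetic is also a familiar idea (see \cite{Halpern}).

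Section 2 collects the classical theorems that we need. Section 3 constructs the universal formulas, and section 4 illustrates the construction. Section 5 characterises the definable classes, and section 6 treats solvability. The last section lists open questions.

\section{Decomposition and superposition theorems}
We write $C_n$, $n\geq1$, for the set of continuous functions $[0,1]^n\to[0,1]$, and
$$\neg x=1-x,\quad x\odot y=\max\{0,x+y-1\},\quad x\oplus y=\min\{1,x+y\},\quad x\ominus y=\max\{0,x-y\}.$$
The operations $\oplus,\ominus,\min,\max$ and $|x-y|$ are terms in $\odot,\neg$. So is every continuous piecewise linear self-map of $[0,1]$ with integer coefficients \cite{McNaughton}.

\begin{defn}
A \emph{rescaling} is an increasing homeomorphism $h$ of $[0,1]$. It is \emph{symmetric} if it commutes with $\neg$. For $f:[0,1]^n\to[0,1]$ we put $f^h(x_1,\dots,x_n)=h^{-1}(f(hx_1,\dots,hx_n))$. The t-norms $\star^h$ are said to be \emph{isomorphic} to $\star$. A t-norm is \emph{nilpotent} if it is isomorphic to $\odot$, and \emph{strict} if it is isomorphic to the product. A \emph{strong negation} is a decreasing involutive homeomorphism of $[0,1]$.
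\end{defn}

The \emph{residual negation} $x\Rightarrow0$ of $\odot^h$ is $\neg^h$. Every strong negation $N$ is conjugate to $\neg$. To see this, let $e$ be its fixed point, take an increasing homeomorphism $a:[0,\frac12]\to[0,e]$, and put
\begin{equation}\label{conj}
g(x)=a(x)\ \text{ if }x\leq\tfrac12,\qquad g(x)=N(a(1-x))\ \text{ if }x\geq\tfrac12.
\end{equation}
Then $g$ is a rescaling and $N^g=\neg$.

\begin{thm}\label{decomp}(Decomposition theorem \cite{MS}, \cite{Hajek})\\
Let $\star$ be a continuous t-norm. Its non-idempotent elements form a union of countably many disjoint open intervals $(a,b)$. On each \emph{component} $[a,b]$, an increasing homeomorphism $[a,b]\to[0,1]$ carries $\star$ to $\odot$ or to the product. If $x,y$ lie in no common component, then $x\star y=\min\{x,y\}$.
\end{thm}

\begin{rem}
In \cite{Kulacka} these homeomorphisms are taken to be affine. In the presence of $\sim$ this is a real restriction. For instance, $q\leftrightarrow(q\rightarrow\bar0)$ and $\sn\triangle(q\rightarrow\sn q)$ together say that the residual negation has a fixed point above $\frac12$. This holds for $\odot^h$ with $h(x)=x^2$, but for no t-norm with affine components. We allow all continuous t-norms, and our constructions use this freedom.
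\end{rem}

\begin{thm}\label{super}(Superposition theorems)
\begin{enumerate}
\item (Kolmogorov \cite{Kolmogorov}) Every continuous $f:[0,1]^n\to\mathbb{R}$ has the form $\sum_{j=1}^{2n+1}\Phi_j(\sum_{i=1}^n\phi_{ij}(x_i))$, where $\Phi_j,\phi_{ij}$ are continuous functions of one variable.
\item (Bary \cite{Bary}) Every continuous real function on a compact interval has the form $\sum_{i=1}^3A_i\circ B_i$, where $A_i,B_i$ are absolutely continuous functions on compact intervals.
\end{enumerate}
\end{thm}

A \emph{scheme} is a term built from variables by $\neg$, the mean $\frac{x+y}2$ and unary function symbols. An \emph{instance} of a scheme is the function obtained by interpreting these symbols as non-decreasing members of $C_1$.

\begin{lem}\label{scheme}
For each $n$ we can compute a scheme $S_n$ of which every $f\in C_n$ is an instance.
\end{lem}
\begin{proof}
Say that a scheme $S$ \emph{covers} a real function $f$ on $[0,1]^n$ if $f=as+b$ for some instance $s$ of $S$, some $a>0$ and some $b\in\mathbb{R}$. Variables cover the projections. Let $S,S'$ have disjoint sets of unary symbols and cover $f=as+b$ and $f'=a's'+b'$. Let $u,u'$ be new symbols.
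\begin{itemize}
\item The scheme $\neg S$ covers $-f$.
\item The scheme $\frac12(u(S)+u'(S'))$ covers $f+f'$. Interpret $u,u'$ as multiplication by $\frac a{a+a'}$ and $\frac{a'}{a+a'}$.
\item If $w$ is continuous and non-decreasing on $\mathbb{R}$, then $u(S)$ covers $w\circ f$. Interpret $u$ as a positive affine normalisation of $t\mapsto w(at+b)$.
\end{itemize}
An absolutely continuous function is a difference of two continuous non-decreasing functions, which we may extend to $\mathbb{R}$. So by Theorem \ref{super} every $f\in C_n$ arises from the projections by a sequence of these three steps, whose pattern depends only on $n$. Hence one scheme $S$ covers all $f\in C_n$. Put $S_n=u(S)$, and for $f=as+b$ interpret $u(t)$ as $\max\{0,\min\{1,at+b\}\}$.\qed
\end{proof}

\section{Universal formulas}
We will first keep the t-norm $\odot$ fixed and store information in a strong negation. Afterwards we will rescale the interval so that the negation becomes $1-x$.

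\begin{defn}\label{AD}
Let $\mathcal{D}$ be the set of non-decreasing $D\in C_1$ with $D(0)=0$ and $D(1)=1$, and let $e=\frac{17}{32}$. For $D\in\mathcal{D}$ put
$$d(x)=\begin{cases}
0&\text{if }0\leq x\leq\frac18,\\
\frac12(x-\frac18)&\text{if }\frac18\leq x\leq\frac38,\\
\frac18-\frac1{16}D(8x-3)&\text{if }\frac38\leq x\leq\frac12,\\
\frac1{16}&\text{if }\frac12\leq x\leq e.
\end{cases}$$
The map $x\mapsto1-x+d(x)$ is a decreasing homeomorphism of $[0,e]$ onto $[e,1]$. Together with its inverse it forms a strong negation $N_D$ with fixed point $e$. Let $\mathcal{A}_D=([0,1],\odot,N_D,e)$, where the three operations interpret $\&$, $\sim$ and $\half$. A function, possibly depending on $D$, is \emph{uniform} if one pointed formula computes it in $\mathcal{A}_D$ for every $D\in\mathcal{D}$.
\end{defn}

Uniform functions are closed under composition. The construction rests on the plain formula
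$$\nu(p)=\sn p\cj\sn(p\cj\sn p).$$

\begin{lem}\label{uniform}
The formula $\nu$ computes $\neg$ in every $\mathcal{A}_D$. The functions $x/2$ and $D$ and all dyadic constants are uniform.
\end{lem}
\begin{proof}
Write $N=N_D$ and $\delta=x+N(x)-1$. Then $\delta=d(\min\{x,N(x)\})\in[0,\frac18]$. Therefore $x\odot N(x)=\delta$ and $N(\delta)=1-\delta$, so the value of $\nu$ is
$$N(x)\odot(1-\delta)=\max\{0,N(x)-\delta\}=1-x.$$
It follows that $\oplus,\ominus,\min,\max$ are uniform. So are the multiples of $\frac1{16}=e\odot e$. On $[0,e]$ the function $d$ agrees with the uniform function $x\odot N(x)$. Cutting $x$ into four pieces, we obtain
$$\frac x2=\bigoplus_{i=0}^3d\Bigl(\tfrac18\oplus\min\{x\ominus\tfrac i4,\tfrac14\}\Bigr).$$
This gives all dyadic constants. Finally, $D(x)$ is the $\oplus$-sum of $16$ copies of $\frac18\ominus d(\frac38\oplus\frac x8)$.\qed
\end{proof}

\begin{lem}\label{store}
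There are uniform functions $F_{k,n}\in C_n$ ($k\geq0$, $n\geq1$), with formulas computable from $k,n$, such that for every sequence $f_k\in C_{n_k}$ there is $D\in\mathcal{D}$ for which $F_{k,n_k}=f_k$ for all $k$.
\end{lem}
\begin{proof}
For $j\geq1$ let $u_j(x)$ be the $\oplus$-sum of $2^j$ copies of $D(2^{-j}(\frac54+\frac x2))\ominus2^{-j}$. These functions are uniform by Lemma \ref{uniform}. Given any non-decreasing $w_1,w_2,\ldots\in C_1$, put $D(0)=0$, $D(1)=1$ and
$$D(2^{-j})=2^{-j},\qquad D\bigl(2^{-j}(\tfrac54+\tfrac x2)\bigr)=2^{-j}(1+w_j(x))\qquad(j\geq1,\ x\in[0,1]),$$
and interpolate linearly in the gaps. Then $D\in\mathcal{D}$ and $u_j=w_j$ for all $j$. Let $F_{k,n}$ be the scheme $S_n$ with its unary symbols interpreted by distinct $u_j$, using disjoint sets of indices for different pairs $(k,n)$. Lemma \ref{scheme} completes the proof.\qed
\end{proof}

A rescaling that turns $N_D$ into $\neg$ depends on $D$ and distorts the stored functions. We can undo the distortion if the rescaling is itself uniform.

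\begin{defn}\label{starD}
Let $a(x)=\min\{e,\,x\oplus(x\ominus\frac{15}{32})\}$. This function maps $[0,\frac12]$ homeomorphically onto $[0,e]$ and equals $e$ on $[\frac12,1]$. Let $g$ be given by (\ref{conj}) for this $a$ and $N=N_D$. We put $\star_D=\odot^g$.
\end{defn}

\begin{lem}\label{gamma}
There are pointed formulas $\gamma(p),\bar\gamma(p)$ whose truth functions under $\star_D$ are $g$ and $g^{-1}$, for every $D$. If a pointed formula $\chi$ computes $F$ in $\mathcal{A}_D$, then the truth function of $\gamma(\chi(\bar\gamma(p_1),\dots,\bar\gamma(p_n)))$ under $\star_D$ is $F$.
\end{lem}
\begin{proof}
The function $b(y)=\min\{y,\frac y2\oplus\frac{15}{64},\frac12\}$ inverts $a$ on $[0,e]$ and equals $\frac12$ on $[e,1]$. Both $a$ and $b$ are uniform. Checking the cases $x\leq\frac12$, $x\geq\frac12$ and $y\leq e$, $y\geq e$, we find
$$g(x)=a(x)\oplus\bigl(N_D(a(\neg x))\ominus e\bigr),\qquad g^{-1}(y)=b(y)\oplus\bigl(\tfrac12\ominus b(N_D(y))\bigr).$$
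So $g$ and $g^{-1}$ are uniform. Let $\gamma,\bar\gamma$ compute them in all $\mathcal{A}_D$.

Now $g$ is an isomorphism of $([0,1],\star_D,\neg,\frac12)$ onto $\mathcal{A}_D$. Hence a formula that computes $F$ in $\mathcal{A}_D$ has truth function $F^g$ under $\star_D$. Since $g^g=g$ and $(g^{-1})^g=g^{-1}$, both claims follow.\qed
\end{proof}

\begin{thm}\label{universal}
We can compute pointed formulas $U_{k,n}(p_1,\dots,p_n)$, for $k\geq0$ and $n\geq1$, with the following property. For every finite or infinite sequence of functions $f_k\in C_{n_k}$ there is a nilpotent t-norm $\star$, of the form $\star_D$, such that $U_{k,n_k}^\star=f_k$ for all $k$.
\end{thm}
\begin{proof}
Apply Lemma \ref{gamma} to the formulas of Lemma \ref{store}.\qed
\end{proof}

\section{Example}
Let us see where the t-norm $\star_D$ keeps its information.

\begin{expl}
Let $\star=\star_D$. The rescaling $g$ is the identity on $[0,\frac{15}{32}]$ and on $[\frac78,1]$, and $g(\frac12)=\frac{17}{32}$. Hence
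$$\tfrac12\star\tfrac12=\tfrac1{16},\qquad\nu^\star(\tfrac12)=\tfrac12\star\tfrac{15}{16}=\tfrac{15}{32},\qquad x\star(1-x)=d(x)\ \text{ for }x\leq\tfrac{15}{32}.$$
Thus the stored functions are read off from the amount by which the law of contradiction fails.

Now let $f_0,f_1,\dots$ list all computable members of $\bigcup_nC_n$. By Theorem \ref{universal} there is one t-norm from which, together with $1-x$ and $\frac12$, each of them is obtained by finitely many compositions. They include the product, the arithmetic mean and $\sin(\pi x)$.
\end{expl}

The constant cannot be omitted from Theorem \ref{universal}, since formulas without it preserve $\{0,1\}$. Nor can one t-norm serve for uncountably many functions, since there are only countably many formulas.

\section{Definable classes of truth functions}
In this section we impose laws on the t-norm. An arbitrary solution of a law need not have the form $\star_D$, so we begin by forcing enough structure with two atoms $p,q$.

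\begin{defn}
A t-norm $\star$ is \emph{regular} if it is nilpotent and $\nu^\star$ is its residual negation.
\end{defn}

Every $\star_D$ is regular, because $\nu^{\star_D}=\neg^g$ by Lemma \ref{uniform}.

\begin{lem}\label{alpha}
There is a plain formula $\alpha(p,q)$ whose solutions are exactly the regular t-norms.
\end{lem}
\begin{proof}
For plain $s(p),t(p)$ let $\lambda(s,t)$ be $\sn(s\cj q\cj\nu(t\cj q))$. Let $\alpha$ be the $\&$-conjunction of $\sn(p\cj\nu p)$ and of $\lambda(s,t)$ and $\lambda(t,s)$ for the two pairs
$$(s,t)=(\nu\nu p,\ p),\qquad(s,t)=\bigl(p\cj\nu(p\cj p),\ \nu p\cj\nu(\nu p\cj\nu p)\bigr).$$
If $\star$ is regular, then $s^\star=t^\star$ for both pairs. For the second, both sides equal $\min\{x,\nu^\star(x)\}$. Since $y\star\nu^\star(y)=0$ for all $y$, the t-norm is a solution of $\alpha$.

Conversely, let $\star$ be a solution. The first conjunct says that $w\star(1-w)=0$ whenever $w=x\star(1-x)$. This excludes strict t-norms. It also excludes an idempotent $x\in(0,1)$, for which $w=\min\{x,1-x\}$ and $w\star(1-w)=w>0$. So $\star$ is nilpotent by Theorem \ref{decomp}.

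For every t-norm we have $\nu^\star(0)=1$ and $\nu^\star(1)=0$. In $\lambda(s,t)$ give $p$ a value $x$, and give $q$ the value $y=(t^\star(x)\Rightarrow0)$. Then $t^\star(x)\star y=0$, so $s^\star(x)\star y=0$. By nilpotency, $s^\star(x)\leq t^\star(x)$. Thus $s^\star=t^\star$ for both pairs.

Write $\star=\odot^h$ and $\nu^\star=v^h$. Then $v$ is a continuous involution with $v(0)=1$, and $v(x)\leq1-x$ by the first conjunct. For $\frac12\leq x<1$ we have $0<v(x)\leq\frac12$, so the second pair gives $x\odot v(2x-1)=v(x)>0$. That is,
$$x+v(2x-1)-1=v(x).$$
For $\delta(x)=1-x-v(x)$ this reads $\delta(2x-1)=\delta(x)$. So $\delta$ is constant along each orbit of $y\mapsto\frac{1+y}2$. These orbits converge to $1$, and $\delta(1)=0$. Hence $v=\neg$.\qed
\end{proof}

\begin{lem}\label{bracket}
From pointed formulas $s(p),t(p)$ we can compute a plain formula $[s=t]$ in $p,q$ such that a regular t-norm $\star$ is a solution of $[s=t]$ iff $s^\star=t^\star$.
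\end{lem}
\begin{proof}
Under a regular t-norm, $\min$ and $\max$ are expressed by fixed plain formulas in $\&$ and $\nu$. Also, $\chi=\nu(s\cj\nu t)\cj\nu(t\cj\nu s)$ has value $1$ exactly when $s$ and $t$ have equal values. In $\chi$, replace each occurrence of $\half$ in the scope of an even number of signs $\sim$ by the plain formula for $\max\{q,\sn q\}$. Replace each other occurrence by the one for $\min\{q,\sn q\}$. By monotonicity the value does not decrease, and it is unchanged when $q$ has value $\frac12$. So the new formula is constantly $1$ iff $\chi$ is.\qed
\end{proof}

Let $o(p)$ be $p\cj\nu p$, which is constantly $0$ under regular t-norms, and let $L(p,q)=\gamma(\bar\gamma p\cj\bar\gamma q)$.

\begin{lem}\label{beta}
There is a plain formula $\beta(p,q)$ with the following properties.
\begin{enumerate}
\item Every $\star_D$ is a solution of $\beta$, and $L^{\star_D}=\odot$.
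\item Every solution $\star$ of $\beta$ is regular, and $L^\star=\odot^h$ for a symmetric rescaling $h$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\beta$ be
$$\alpha\cj[\gamma\bar\gamma p=p]\cj[\bar\gamma\gamma p=p]\cj[\gamma o=o]\cj[\gamma\nu\bar\gamma p=\sn p].$$
Claim 1 follows from Lemmas \ref{uniform} and \ref{gamma}. A solution of $\beta$ is regular, say $\star=\odot^k$ with $\nu^\star=\neg^k$. The three middle conjuncts make $\gamma^\star$ and $\bar\gamma^\star$ mutually inverse rescalings. For $h=k\circ\bar\gamma^\star$ we get $L^\star=\odot^h$, and the last conjunct says that $\neg^h=\neg$.\qed
\end{proof}

Next we describe classes of continuous functions by equations.

\begin{defn}
Enumerate the dyadic numbers of $[0,1)$ by $r_0=0$, $r_{2m}=\frac{r_m}2$, $r_{2m+1}=\frac{1+r_m}2$. A function $f\in C_n$ is determined by its \emph{code}
$$\code f=\{(m_1,\dots,m_n,k)\in\mathbb{N}^{n+1}:f(r_{m_1},\dots,r_{m_n})\leq r_k\}.$$
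A class $\mathcal{C}\subseteq C_n$ is $\Sigma^1_1$ if the set of codes of its members is definable by a $\Sigma^1_1$ formula of arithmetic without set parameters. It is \emph{invariant} if $f^h\in\mathcal{C}$ for all $f\in\mathcal{C}$ and all symmetric rescalings $h$.
\end{defn}

The set of all codes is arithmetical, since uniform continuity can be tested on dyadic points.

\begin{defn}
A \emph{specification} is a universal first-order sentence about $[0,1]$ in the symbols $=,\leq,\odot,\neg,0,1,\frac x2$ and finitely many further function symbols of positive arity, called \emph{unknowns}. A \emph{model} is an interpretation of the unknowns by continuous functions that makes the sentence true. The specification \emph{describes} the class of functions that interpret its first unknown in some model.
\end{defn}

\begin{lem}\label{spec}
From a definition of a $\Sigma^1_1$ class $\mathcal{C}\subseteq C_n$ we can compute a specification that describes $\mathcal{C}$.
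\end{lem}
\begin{proof}
Identify subsets of $\mathbb{N}^{n+1}$ with binary sequences in a computable way. By the normal form theorem \cite{Moschovakis}, we can compute a decidable tree $T$ on $\{0,1\}\times\mathbb{N}$ such that the codes of members of $\mathcal{C}$ are the first coordinates of the infinite branches of $T$. Number all finite sequences over $\{0,1\}\times\mathbb{N}$ computably and bijectively, and consider the following decidable relations.
\begin{itemize}
\item $\pr{Clash}(i,j)$: the sequences $i,j$ are incomparable, or one of them is not in $T$.
\item $\pr{Yes}(i,\bar m,k)$, $\pr{No}(i,\bar m,k)$: the first coordinate of sequence $i$ has entry $1$, respectively $0$, at position $(\bar m,k)$.
\item $\pr{Dbl}(m,k)$: $k=2m$.
\end{itemize}
Decidable relations can be effectively defined by a finite set of definite Horn clauses over zero and successor, with auxiliary predicates \cite[Theorem 9.6]{Lloyd}. This means that the least model of the clauses on $\mathbb{N}$ gives exactly these relations, and every model gives supersets of them.

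To these clauses we add the conditions below. Here $i,j,k,m,m_l$ range over $\mathbb{N}$, the variables $y,y_l,z$ range over $[0,1]$, and $\theta$ abbreviates $\pr{X}(i)\wedge\bigwedge_{l\leq n}\pr{Val}(m_l,y_l)\wedge\pr{Val}(k,z)$.
\begin{enumerate}
\item[(a)] $\pr{Val}(0,0)$, and $\pr{Val}(m,y)\wedge\pr{Dbl}(m,k)\rightarrow\pr{Val}(k,\frac y2)\wedge\pr{Val}(k+1,\frac{1+y}2)$.
\item[(b)] $\pr{X}(i)$, $\pr{X}(j)$ and $\pr{Clash}(i,j)$ do not all hold.
\item[(c)] $\theta\wedge\pr{Yes}(i,\bar m,k)\rightarrow f(\bar y)\leq z$, and $\theta\wedge\pr{No}(i,\bar m,k)\rightarrow f(\bar y)>z$.
\item[(d)] $\pr{X}$ is infinite.
\end{enumerate}
Suppose that all this holds for some $f\in C_n$. By (a), $\pr{Val}(m,r_m)$ holds for every $m$. By (b) and (d), $\pr{X}$ determines an infinite branch of $T$. By (c), the first coordinate of this branch is $\code f$. So $f\in\mathcal{C}$. Conversely, for $f\in\mathcal{C}$ take the least model of the Horn clauses, let $\pr{Val}=\{(m,r_m):m\in\mathbb{N}\}$, and let $\pr{X}$ consist of the initial segments of a branch over $\code f$.

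It remains to write this as a specification with first unknown $f$. We represent $m\in\mathbb{N}$ by $2^{-m}$, so that zero becomes $1$ and the successor becomes halving. For a new unknown $Z$, let $\pr{Nat}(x)$ mean $x\neq0\wedge Z(x)=0$. Require that $\pr{Nat}(1)$, that $\pr{Nat}(x)\leftrightarrow\pr{Nat}(\frac x2)$, and that $\pr{Nat}(x)$ fails for $\frac12<x<1$. These requirements say exactly that $\pr{Nat}=\{2^{-m}:m\in\mathbb{N}\}$, and the distance to that set is a suitable $Z$.

Restrict the numerical variables to $\pr{Nat}$, and replace each predicate $\pr{R}(\bar x)$ by $F_{\pr R}(\bar x)=0$ for a new unknown $F_{\pr R}$. Each relation chosen above for $f\in\mathcal{C}$ is represented by the distance to its image, truncated at $1$, or by the constant $1$ if it is empty. This is correct because the points of $\pr{Nat}$ are isolated in $\pr{Nat}$ and the sections of $\pr{Val}$ are singletons.

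Finally, replace (d) by
$$\pr{Nat}(x)\rightarrow\pr{Nat}(G(x))\wedge\pr{X}(G(x))\wedge G(x)\leq x$$
for a new unknown $G$. This implies (d). If (d) holds, choose suitable values of $G$ on $\pr{Nat}$, put $G(0)=0$ and interpolate linearly. The bound $G(x)\leq x$ gives continuity at $0$.\qed
\end{proof}

\begin{lem}\label{onevar}
From a specification we can compute another one that describes the same class and has the form $\forall x\ t(x)=0$, where $t$ is built from the single variable $x$ by $\odot$, $\neg$ and unknowns.
\end{lem}
\begin{proof}
Write $y\leq z$ as $y\ominus z=0$ and pass to conjunctive normal form. Using $|y-z|$, $\max$ and $\min$, bring each clause to the form $A(\bar x)=0\rightarrow B(\bar x)=0$. Replace it by
$$W(0)=0,\qquad B(\bar x)\ominus W(A(\bar x))=0,$$
where $W$ is a new unknown. These equations imply the clause. Conversely, suppose the clause holds. For $s\geq0$ let $\omega(s)=\sup\{B(\bar x):A(\bar x)\leq s\}$, with $\sup\emptyset=0$. Then $\omega$ is non-decreasing, and by compactness $\omega(s)\to0$ as $s\to0$. So $W(0)=0$ and $W(s)=\frac1s\int_s^{2s}\omega$ define a suitable $W\in C_1$. Taking a maximum, we are left with one equation $E(x_0,\dots,x_{k-1})=0$, where we may assume $k\geq1$.

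Let $\tau$ equal $3x$, $2-3x$, $3x-2$ on the three thirds of $[0,1]$, and let $\kappa$ equal $0$, $3x-1$, $1$ on them. Both are terms in $\odot,\neg$. Write $\tau_j$ for the $j$-th iterate of $\tau$. For a new unknown $P$ consider
\begin{equation}\label{peano}
P(x)=\tfrac12\kappa(x)\oplus\tfrac12P(\tau_kx).
\end{equation}
Its only solution in $C_1$ is $P(x)=\sum_{j\geq0}2^{-j-1}\kappa(\tau_{kj}x)$. The map $\tau$ sends each outer third onto $[0,1]$. So by compactness every binary sequence equals $(\kappa(\tau_jx))_{j\geq0}$ for some $x$. Hence $x\mapsto(P(\tau_0x),\dots,P(\tau_{k-1}x))$ maps $[0,1]$ onto $[0,1]^k$. We may therefore replace $E=0$ by (\ref{peano}) and $E(P(\tau_0x),\dots,P(\tau_{k-1}x))=0$.

Lastly, replace halving by an unknown $H$ subject to $H(x)\oplus H(x)=x$ and $H(x)\odot H(x)=0$. Express $0,1$ by $x\odot\neg x$ and its negation, and merge the equations as before.\qed
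\end{proof}

The upper bound needs some care, because $\Rightarrow$ and $\triangle$ need not be continuous. A \emph{presentation} of a continuous t-norm is an element of $\mathbb{N}^\mathbb{N}$ that lists its components with their types. It also supplies, for every $j$, approximations within $2^{-j}$ to the t-norm and to the endpoints and homeomorphisms of Theorem \ref{decomp}, by rational numbers and rational polynomials. Every continuous t-norm has a presentation, and being a presentation is an arithmetical property.

\begin{lem}\label{upper}
The relation ``$\zeta$ presents a solution of $\varphi$'' is arithmetical in $\zeta$ and the \BL{} formula $\varphi$.
\end{lem}
\begin{proof}
The graph $z=(x\Rightarrow y)$ is the union of the sets given by the following conditions:
\begin{itemize}
\item $x\leq y$ and $z=1$;
\item $z=y$, and $y<c<x$ for some $c$ with $c\star c=c$;
\item $y<x$, the points $x,y,z$ lie in a component with homeomorphism $h$, and $hz=1-hx+hy$ or $hz\cdot hx=hy$, according to its type.
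\end{itemize}
So, effectively in $\zeta$, it is a countable union of effectively closed subsets of a cube. The same holds for the graphs of the other connectives. Such sets are effectively closed under finite intersections and, by compactness, under projections. Hence the set of assignments that give $\varphi$ a value below $1$ has this form too. By compactness again, its emptiness is $\Pi^0_2$ in $\zeta$ and $\varphi$.\qed
\end{proof}

\begin{thm}\label{main}
Let $\mathcal{C}\subseteq C_n$. The following are equivalent:
\begin{enumerate}
\item $\mathcal{C}$ is $\Sigma^1_1$ and invariant.
\item $\mathcal{C}=\{U_{0,n}^\star:\star\text{ is a solution of }\varphi\}$ for a plain formula $\varphi$ in two atoms.
\item $\mathcal{C}=\{\psi^\star:\star\text{ is a solution of }\varphi\}$ for a pointed formula $\psi$ and a \BL{} formula $\varphi$.
\end{enumerate}
In 2, the formula $\varphi$ can be computed from a $\Sigma^1_1$ definition of $\mathcal{C}$, in such a way that all its solutions are regular.
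\end{thm}
\begin{proof}
Clearly 2 implies 3. Assume 3. If $h$ is symmetric, then $\chi^{\star^h}=(\chi^\star)^h$ for every formula $\chi$, with or without $\half$. So $\mathcal{C}$ is invariant. The code of $\psi^\star$ is uniformly arithmetical in a presentation of $\star$, so $\mathcal{C}$ is $\Sigma^1_1$ by Lemma \ref{upper}.

Assume 1. By Lemmas \ref{spec} and \ref{onevar}, the class $\mathcal{C}$ is described by an equation $t(x)=0$ with unknowns $f_0,\dots,f_l$ of arities $n_0=n,n_1,\dots,n_l$. Obtain a pointed formula $t'(p)$ from $t$ by replacing $\odot$ by $L$, $\neg$ by $\sim$, and $f_k$ by $U_{k,n_k}$. Put
$$\varphi=\beta\cj[t'=o].$$

Let $f\in\mathcal{C}$, and take a model with $f_0=f$. Theorem \ref{universal} gives $\star=\star_D$ with $U_{k,n_k}^\star=f_k$ for all $k\leq l$. By Lemma \ref{beta}, $\star$ is a solution of $\beta$ and $L^\star=\odot$. So $t'$ is constantly $0$ under $\star$. Thus $\star$ is a solution of $\varphi$, and $U_{0,n}^\star=f$.

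Conversely, let $\star$ be any solution of $\varphi$. By Lemma \ref{beta} it is regular, and there is a rescaling $h$ with $L^\star=\odot^h$ and $\neg=\neg^h$. Define continuous functions $f_k$ by $f_k^h=U_{k,n_k}^\star$. By induction on terms, the truth function of $t'$ is $t^h$, where $t$ is evaluated with these $f_k$. By Lemma \ref{bracket} it is constantly $0$, so the $f_k$ form a model. Hence $f_0\in\mathcal{C}$, and $U_{0,n}^\star=f_0^h\in\mathcal{C}$ by invariance.\qed
\end{proof}

\section{Solvability}
We will now draw the algorithmic consequences. Hardness refers to computable many-one reductions.

\begin{thm}\label{complete}
\begin{enumerate}
\item Solvability of \BL{} formulas is $\Sigma^1_1$-complete, and so is solvability of plain formulas in two atoms.
\item There is a plain formula $\varphi$ in two atoms such that the set of \BL{} formulas that are tautologies for all solutions of $\varphi$ is $\Pi^1_1$-complete.
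\item Some solvable plain formula in two atoms has no solution with a hyperarithmetical code. In particular, it has no computable solution.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds follow from Lemma \ref{upper}. Fix a $\Sigma^1_1$-complete set $S$ of positive integers.

1. The class $\mathcal{C}_m=\{f\in C_1:m\in S\}$ is invariant, and it is $\Sigma^1_1$ uniformly in $m$. Theorem \ref{main} computes a plain formula $\varphi_m(p,q)$ that is solvable iff $m\in S$. All its solutions are nilpotent.

2. Say that $f\in C_1$ has \emph{index} $m$ if the orbit $x_0=0$, $x_{j+1}=f(x_j)$ satisfies $x_m=1$ and $x_j\leq\frac12$ for $j\neq m$. Every $m\geq1$ occurs: interpolate the orbit $0,x_1,\dots,x_{m-1},1,\frac12,\frac12,\dots$, with distinct $x_1,\dots,x_{m-1}\in(0,\frac12)$. The functions with an index in $S$ form an invariant $\Sigma^1_1$ class. Let $\varphi$ be the formula given for it by Theorem \ref{main}. Put $s_0=o$ and $s_{j+1}=U_{0,1}(s_j)$. For a regular t-norm $\star$, the formula $[s_m\cj\nu(\half)=o]$ is a tautology iff $x_m\leq\frac12$ in the orbit of $U_{0,1}^\star$. So it is a tautology for all solutions of $\varphi$ iff $m\notin S$.

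3. By continuity, being the code of a solution of $\varphi_m$ is arithmetical, uniformly in $m$. By Kleene's theorem, existential quantification over hyperarithmetical sets preserves $\Pi^1_1$ \cite[4D.3]{Moschovakis}. So if every solvable $\varphi_m$ had a hyperarithmetical solution, $S$ would be $\Pi^1_1$, which is false.\qed
\end{proof}

By part 2, no recursively enumerable calculus is sound and complete for the solutions of $\varphi$. Part 1 extends to the sets $\mathcal{K}$ of designated values considered in \cite{BKZ}, \cite{Kulacka}. Call $\psi$ \emph{$\mathcal{K}$-solvable} if all values of $\psi^\star$ lie in $\mathcal{K}$ for some continuous t-norm $\star$.

\begin{cor}
If $\mathcal{K}=[0,1]$, then every \BL{} formula is $\mathcal{K}$-solvable, and if $0,1\notin\mathcal{K}$, then none is. For every other $\mathcal{K}\subseteq[0,1]$, $\mathcal{K}$-solvability is $\Sigma^1_1$-hard.
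\end{cor}
\begin{proof}
The first claim is trivial, and the second holds because formulas preserve $\{0,1\}$. Let $r$ be a new atom. The formula $\triangle\varphi\vee r$ is constantly $1$ under a solution of $\varphi$, and takes every value under any other t-norm. Use it if $1\in\mathcal{K}$, and use $\sn(\triangle\varphi\vee r)$ if $0\in\mathcal{K}$.\qed
\end{proof}

So far our solutions have been nilpotent. To reach the other isomorphism types we will copy the construction into a part of one component.

\begin{defn}\label{local}
Let $\ast$ be a continuous t-norm and $\eta$ a strong negation with fixed point $c$. With powers taken with respect to $\ast$, put $I=[c^2,c]$ and
\begin{align*}
\pi(x)&=\min\{c,\max\{x,c^2\}\},&\rho(x)&=\pi(\eta(x)^4),\\
x\boxtimes y&=\rho(c\ast\rho(x\ast y)),&M(x)&=\pi(\eta(x)^2).
\end{align*}
\end{defn}

Both $\boxtimes$ and $M$ are continuous and take values in $I$. The first is commutative and non-decreasing, and the second is non-increasing.

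\begin{lem}\label{transfer}
Let $\ast$ be a continuous t-norm other than the minimum, and let $N$ be a strong negation with fixed point $e$. There are a strong negation $\eta$ with $c^2<c$ and an increasing isomorphism
$$\iota:(I,\boxtimes,M,\eta(c^4)^8)\to([0,1],\odot,N,e).$$
\end{lem}
\begin{proof}
Choose a component $[a,b]$ of $\ast$. By Theorem \ref{decomp} there is a continuous, strictly decreasing $t:[a,b]\to[0,\infty]$ with $t(b)=0$ and $t(x\ast y)=\min\{t(a),t(x)+t(y)\}$. Multiply $t$ by a constant so that $t(a)>4$. Put $c=t^{-1}(1)$ and $\iota(x)=2-t(x)$ for $x\in I$. Define $\eta$ on $[c^3,c]\cup\{c^4\}$ by
$$t(\eta(x))=\begin{cases}
1-\frac12N(\iota x)&\text{if }1\leq t(x)\leq2,\\
1-\frac14t(x)&\text{if }2\leq t(x)\leq3,\\
\frac18(2-e)&\text{if }t(x)=4.
\end{cases}$$
This partial map is continuous and strictly decreasing. It fixes $c$, and we have $c^4>0$ and $\eta(c^4)<1$. So it extends to a decreasing homeomorphism $[0,c]\to[c,1]$, and hence to a strong negation.

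For $x\in I$ we get $t(Mx)=2-N(\iota x)$, that is, $\iota(Mx)=N(\iota x)$. Also $\iota(\eta(c^4)^8)=e$. If $2\leq t(w)\leq4$, then $t(\rho w)=\max\{1,4-t(w)\}$. This is a direct computation for $t(w)\leq3$, and follows by monotonicity otherwise. Hence, for $x,y\in I$,
$$t(x\boxtimes y)=3-\max\{1,4-t(x)-t(y)\}=\min\{2,t(x)+t(y)-1\}.$$
This says that $\iota(x\boxtimes y)=\iota x\odot\iota y$.\qed
\end{proof}

\begin{thm}\label{dichotomy}
\begin{enumerate}
\item Let $\ast$ be a continuous t-norm. Whether a \BL{} formula has a solution isomorphic to $\ast$ is decidable if $\ast$ is the minimum, and $\Sigma^1_1$-hard otherwise.
\item Whether a finite set of identities in $\star$, $1-x$, $\min$, $\max$ holds for some strict t-norm $\star$ is $\Sigma^1_1$-complete.
\end{enumerate}
\end{thm}
\begin{proof}
The minimum is isomorphic only to itself, and its connectives are definable in the decidable structure $(\mathbb{R},+,<,0,1)$. The upper bound in 2 follows by quantifying over presentations.

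For hardness take the formulas $\varphi_m$ from the proof of Theorem \ref{complete}. Apply Definition \ref{local} to an unknown t-norm $\star$, with $\eta=\neg$ and $c=\frac12$. Let $E_m$ consist of the identities
$$(x\boxtimes y)\boxtimes z=x\boxtimes(y\boxtimes z),\qquad x\boxtimes c=x,\qquad M(M(x))=x,\qquad\varphi_m'(x,y)=c,$$
with $\pi(x),\pi(y),\pi(z)$ substituted for the variables. Here $\varphi'_m$ is $\varphi_m$ with $\boxtimes,M$ in place of $\&,\sim$.

Suppose that $\star$ satisfies $E_m$ and $c^2<c$. Then $\boxtimes$ is a continuous t-norm on the non-degenerate interval $I$, and $M$ is a strong negation on it. By (\ref{conj}) this algebra is isomorphic to one on $[0,1]$ with negation $\neg$. So $\varphi_m$ is solvable.

Conversely, suppose that $\varphi_m$ is solvable. Its solutions are nilpotent, so $\varphi_m$ is constantly $1$ in $([0,1],\odot,N)$ for some strong negation $N$. For any $\ast$ other than the minimum, take $\eta$ from Lemma \ref{transfer} and a rescaling $g$ with $\eta^g=\neg$. Then $\ast^g$ satisfies $E_m$ and $c^2<c$.

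We remove the constant $c$ as in Lemma \ref{bracket}. Split each identity into two inequalities $s\leq s'$, and let $w$ be a new variable. Replace the positive occurrences of $c$ in $s$ and the negative ones in $s'$ by $\min\{w,\neg w\}$, and all others by $\max\{w,\neg w\}$. The new inequality holds for all $w$ iff the old one holds. It can be written as an identity, using $\min$, or as a formula, using $\rightarrow$. For strict t-norms the condition $c^2<c$ is automatic, which proves 2. For 1, we add the conjunct $\triangle(w\leftrightarrow\sn w)\rightarrow\sn\triangle(w\rightarrow w\cj w)$, which expresses this condition.\qed
\end{proof}

\begin{cor}\label{strict}
There are formulas $U'_{k,n}$ in $\&,\rightarrow,\sim,\half$ such that for every sequence $f_k\in C_{n_k}$ there is a strict t-norm under which each $U'_{k,n_k}$ has truth function $f_k$.
\end{cor}
\begin{proof}
Choose $D$ by Lemma \ref{store}, and apply Lemma \ref{transfer} to the product and $N_D$. Let $\mathcal{B}=([0,1],\cdot,\Rightarrow,\eta,c)$, in which $\min$ and $\max$ are terms. Every uniform function, transported to $I$ along $\iota$, is given by a term of $\mathcal{B}$ that does not depend on $D$. Put
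$$j(x)=\iota(c\cdot\max\{x,c\}),\qquad h(x)=\tfrac12\bigl(j(x)+\neg j(\eta x)\bigr).$$
The function $j$ vanishes on $[0,c]$ and increases strictly from $0$ to $1$ on $[c,1]$. So $h$ is a rescaling with $h\circ\eta=\neg\circ h$, and $\iota^{-1}\circ h$ is given by a fixed term. For $y\in I$ put
$$y^+=c\Rightarrow\iota^{-1}(\iota y\odot\iota y),\qquad y^-=\eta\bigl(c\Rightarrow\iota^{-1}(\neg\iota y\odot\neg\iota y)\bigr).$$
If $\iota y=h(x)$, then $(y^+,y^-)$ equals $(x,c)$ for $x\geq c$ and $(c,x)$ for $x\leq c$. Hence $h^{-1}(\iota y)=c\Rightarrow(y^+\cdot y^-)$ is also given by a fixed term.

Composing these two terms with the term for the transported $F_{k,n}$, we obtain a formula $U'_{k,n}$ that computes $F_{k,n}^h$ in $\mathcal{B}$. Finally, $h$ carries $\mathcal{B}$ onto the algebra of a strict t-norm with negation $\neg$ and constant $\frac12$. There $U'_{k,n_k}$ computes $F_{k,n_k}=f_k$.\qed
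\end{proof}

\section{Conclusion and further research}
One continuous t-norm, together with $1-x$ and $\frac12$, can express any prescribed sequence of continuous connectives through formulas fixed in advance. One law in two atoms can confine such a connective to any invariant $\Sigma^1_1$ class. As a result, the search for a t-norm cannot be extended from one assignment to all assignments by any effective calculus: neither the solvable nor the unsolvable formulas are recursively enumerable.

We leave three questions open. The first is whether solvability is decidable for plain formulas in one atom; Lemmas \ref{alpha} and \ref{bracket} both use a second atom. The second is whether $\min$ and $\max$ can be omitted from part 2 of Theorem \ref{dichotomy}. The third is what remains of these results for t-norms with real-analytic generators, where information can no longer be stored independently on disjoint intervals.

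\end{document}
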